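# The Welfare Cost of a Uniform Price under Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer who knows which bidders collude can restore efficiency by charging them a different price from everyone else. We determine what is lost when all winners must pay the same price. Consider $m$ unit-demand bidders with i.i.d. valuations from a smooth density, a supply proportional to $m$, and a known coalition of size $c$. We find, up to an additive $o(1)$, the least expected welfare loss of any Bayesian incentive-compatible uniform-price mechanism in which non-colluders never pay more than their valuations. The loss vanishes if $c=o(m^{2/3})$, follows an explicit curve if $c\asymp m^{2/3}$, and is an explicit constant for larger coalitions, even when most bidders collude. In the last regime, the optimum is attained by a dominant-strategy mechanism that offers the coalition a single block of items. There, the C-PoP mechanism of Kudva, Dowling and Aswani loses $(1+o(1))\ln c$ times as much.

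## 1 Introduction

Neither collusion nor uniform pricing forces a welfare loss by itself. Without collusion, the Vickrey-Clarke-Groves (VCG) auction for identical items is efficient and charges one price (Vickrey, 1961). With a known coalition, VCG remains efficient if it treats the coalition as one multi-unit bidder, but colluders then pay less per item than other winners.

Kudva, Dowling and Aswani (2025) study the two constraints together. Their Conditional-Posted Price (C-PoP) mechanism uses a classifier to label colluders, computes one price from the other bids, and serves the colluders last. With correct labels it is dominant-strategy incentive-compatible (DSIC), and a dynamic program optimizes its price. They do not ask how well the best uniform-price mechanism can do, or how far C-PoP is from it. We answer both questions in large markets, with exact constants.

### 1.1 Auctions with a Coalition

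Goldberg and Hartline (2005) show that resisting every coalition with side payments essentially forces posted prices. Pavlov (2008) and Che and Kim (2009) study revenue maximization against cartels. Chen and Micali (2012) obtain efficiency by letting coalitions report themselves. These works do not require a common price. The closest work is that of Kudva et al., whose model we use. Their welfare bounds compare C-PoP under misclassification with C-PoP under truthful bidding, and not with an optimal mechanism.

### 1.2 Uniform Pricing in Large Markets

A bidder who wants many items reduces its demand in the standard uniform-price auction (Ausubel et al., 2014), which can cost a constant fraction of welfare (Markakis and Telelis, 2015). When all traders are small, inefficiency vanishes as the market grows (Rustichini et al., 1994; Swinkels, 2001), and optimal rates are known for double auctions (Satterthwaite and Williams, 2002). Here one participant grows with the market, and we optimize over mechanisms.

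### 1.3 Optimal Delegation

In a delegation problem, a principal who cannot use transfers restricts the choices of a biased, informed agent (Holmström, 1984). Under regularity conditions an interval of choices is optimal, even against lotteries or money burning (Kováč and Mylovanov, 2009; Amador and Bagwell, 2013). Amador and Bagwell (2022) apply this to the regulation of a monopolist. The idea of an optimal quantity floor comes from this literature, and Lemma A.4 is an explicit Gaussian instance of its Lagrangian method. What is new here is that an auction with payments and a $c$-dimensional coalition type has such a problem as its limit.

### 1.4 Contributions and Outline

Section 2 gives the model and two parameters: a constant $\kappa$ that sets the scale of the loss, and a measure $\lambda\asymp c^{3/2}/m$ of the coalition's market power.

Section 3 shows that C-PoP loses $(1+o(1))\kappa\ln c$ when $c\ge m^{1/3}$, and that no other price oracle improves on this.

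Section 4 presents two mechanisms and the main result, Theorem 4.5: the optimal loss is $\kappa\Psi(\lambda)+o(1)$, for an explicit function $\Psi$ with $\Psi(0)=0$ and $\Psi(\infty)=1$. It also gives a variant that needs no prior.

Section 5 evaluates the formula. All proofs are in the Supplementary Materials.

## 2 Auction and Bidder Model

There are $r$ identical items and a set $\mathsf M$ of $m$ unit-demand bidders with valuations $v_i$. The auctioneer knows the partition of $\mathsf M$ into $n$ non-colluders $\mathsf N$ and $c$ colluders $\mathsf C$. For $\mathsf S\subseteq\mathsf M$, let $v^{\mathsf S}_j$ be the $j$-th largest valuation in $\mathsf S$, or $0$ if $j>|\mathsf S|$. Let $D_{\mathsf S}(t)=|\{i\in\mathsf S:v_i>t\}|$ be the demand of $\mathsf S$ at price $t$.

**Definition 2.1 (Uniform-Price Mechanism).** Given bids in $[0,1]$, a uniform-price mechanism selects, possibly at random, a price $p\in[0,1]$, a set of $h$ winning non-colluders, and a number $k\le c$ of items for the coalition, with $h+k\le r$. A winning non-colluder $i$ has utility $v_i-p$, and a losing one has utility $0$. The coalition passes its items to its highest-valued members and has utility $\sum_{j\le k}v^{\mathsf C}_j-kp$.

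**Definition 2.2 (Admissibility).** Such a mechanism is *admissible* if:

1. Truthful bidding maximizes the expected utility of each non-colluder, and of the coalition, given their own valuations and truthful bidding by the others.
2. A winning non-colluder never pays more than her bid.
3. The coalition's expected utility, given its valuations, is non-negative.

This class contains C-PoP and every other ex-post individually rational DSIC uniform-price mechanism. It allows rationing, lotteries, unsold items, and prices that depend on all bids. By the revelation principle, it also covers every Bayes-Nash equilibrium of an indirect uniform-price format whose outcomes satisfy the same participation conditions.

**Definition 2.3 (Loss).** $\mathtt{Loss}$ is $\sum_{j\le r}v^{\mathsf M}_j$ minus the total valuation of the bidders who end up holding items.

**Assumption 2.1.** Valuations are i.i.d. from a known distribution $F$ whose density $f$ is positive and Lipschitz on $[0,1]$. As $m\to\infty$, the ratio $q=r/m$ stays bounded away from $0$ and $1$, and $\nu=n/m$ stays bounded away from $0$.

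This assumption holds throughout. Write $\bar F=1-F$, $p_0=F^{-1}(1-q)$ and $f_0=f(p_0)$, and set
$$
\sigma=\sqrt{cq(1-q)},\qquad \beta=\frac{cq}{nf_0},\qquad \kappa=\frac{\nu\,q(1-q)}{2f_0},\qquad \lambda=\frac{c^{3/2}}{n}\sqrt{\frac{q}{1-q}} .
$$
The efficient welfare is $\Theta(m)$, whereas $\kappa=\Theta(1)$. We write $s=v^{\mathsf M}_{r+1}$ for the collusion-free VCG price and $k^*=D_{\mathsf C}(s)$ for the coalition's efficient quantity. The notation $\tilde O$ hides powers of $\ln m$.

## 3 Weakness of Conditional Posted Prices

C-PoP obtains a price $p$ from an oracle that sees only the non-colluders' bids. It sells to $\min\{r,D_{\mathsf N}(p)\}$ non-colluders bidding above $p$, and then to colluders bidding above $p$ while items remain.

Its dynamic programming (DP) oracle passes through stages $j=r,r-1,\dots,0$. At stage $j$ it has seen all but the $j$ highest non-colluding bids, and it may stop at any price $p\ge v^{\mathsf N}_{j+1}$. It solves this optimal stopping problem by backward induction. We take its objective to be expected welfare.

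**Theorem 3.1 (Loss of C-PoP).** *Let $c\ge m^{1/3}$ and let bids be truthful. With any oracle, $\mathbb E[\mathtt{Loss}]\ge(1-o(1))\kappa\ln c$. With the DP oracle, $\mathbb E[\mathtt{Loss}]\le\kappa\ln c+O(1)$.*

The coalition's demand has standard deviation about $\sigma$. An unsold item loses its whole value, while an item given to a slightly wrong bidder loses very little. The best oracle therefore underprices by about $\sqrt{\ln c}$ standard deviations, and the loss is quadratic in this margin.

## 4 Optimal Uniform-Price Mechanisms

### 4.1 Mechanism Design

The safety margin is unnecessary if the coalition must take all the remaining items or none. Its surplus on the block is of order $c$, so it accepts even when it values the last few items below the price. This gives the Block-Posted Price (B-PoP) mechanism. In both algorithms below, demands and order statistics are computed from the bids.

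**Algorithm 1 (B-PoP).**

1. Set $\hat p=\min\{t\in[0,1]:D_{\mathsf N}(t)+c\bar F(t)\le r\}$.
2. Sell an item at price $\hat p$ to each non-colluder who bids above $\hat p$.
3. Let $\hat k=\min\{c,\,r-D_{\mathsf N}(\hat p)\}$. If $\sum_{j\le\hat k}v^{\mathsf C}_j\ge\hat k\hat p$, sell $\hat k$ items to the coalition at price $\hat p$ each. Otherwise sell it none.

B-PoP makes almost no use of the coalition's bids. To see when that is wasteful, suppose the coalition chooses its quantity and the price clears the market. One more item raises the price by about $1/(nf_0)$ on each of about $cq$ items. The coalition thus acts as if the price were higher by $\beta$, and it withholds about $cf_0\beta=\lambda\sigma$ items. So $\lambda$ compares the coalition's bias with the size of its private information.

For bounded $\lambda$, we let the coalition choose its quantity subject to a floor. Let $\xi$ be a standard normal variable with density $\phi$ and distribution function $\Phi$. For $0<\lambda<\infty$, let $z_\lambda$ be the unique solution of $z+\phi(z)/\Phi(z)=\lambda$, and put $\theta_\lambda=z_\lambda-\lambda<0$. Define
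$$
\Psi(\lambda)=\lambda^2\bigl(1-\Phi(z_\lambda)\bigr)+\Phi(z_\lambda)-\lambda\phi(z_\lambda).
$$
With $\Psi(0)=0$ and $\Psi(\infty)=1$, this function is continuous on $[0,\infty]$ (Section A.3).

The Minimum-Purchase (MinP) mechanism is defined when $c\le r<n$, which holds for large $m$ if $\lambda$ is bounded.

**Algorithm 2 (MinP).**

1. Set $k_{\min}=\max\{0,\lceil cq+\theta_\lambda\sigma\rceil\}$, or $k_{\min}=0$ if $c=0$. From the prior, compute $\bar P_k=\mathbb E[v^{\mathsf N}_{r-k+1}]$.
2. Choose $k\in\{0\}\cup\{k_{\min},\dots,c\}$ to maximize $\sum_{j\le k}v^{\mathsf C}_j-k\bar P_k$.
3. Sell $k$ items to the coalition and $r-k$ items to the highest non-colluders, all at price $v^{\mathsf N}_{r-k+1}$.

### 4.2 Truthfulness

**Theorem 4.1 (Truthfulness).** *B-PoP is DSIC and ex-post individually rational for every non-colluder and for the coalition. MinP is admissible, and it is DSIC for every non-colluder.*

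In particular, B-PoP remains truthful when the coalition sees all other bids, as Kudva et al. allow. For MinP, the coalition's incentive and participation constraints hold only in expectation over those bids.

### 4.3 Welfare Guarantees

**Theorem 4.2 (Loss of B-PoP).** *If $c\ge m^{1/3}$, then B-PoP has $\mathbb E[\mathtt{Loss}]=\kappa+\tilde O(c^{-1/4})$. Its expected revenue, and the expected total valuation of its winning non-colluders, are within $\tilde O(\sqrt c)$ of their values under collusion-free VCG.*

**Theorem 4.3 (Loss of MinP).** *If $\lambda=O(1)$, then MinP has $\mathbb E[\mathtt{Loss}]=\kappa\Psi(\lambda)+o(1)$.*

### 4.4 Optimality

A mechanism might try to correct the coalition's bias by moving the price away from its market-clearing level. The next result shows that the non-colluders leave no room for this. The price cannot exceed the lowest winning bid among them, and Myerson's (1981) payment identity forces it to be almost that high on average.

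**Proposition 4.4 (Price Rigidity).** *If $c\ge m^{1/3}$, then every admissible mechanism with $\mathbb E[\mathtt{Loss}]=O(1)$ satisfies*
$$
\mathbb E\bigl|k(p-s)-\beta(k-k^*)\bigr|=\tilde O(c^{5/4}/n).
$$

The error is smaller by a factor of about $c^{1/4}$ than $\beta\sigma$, the scale on which payments affect the coalition's choice. The auctioneer can therefore only restrict or penalize that choice, as in a delegation problem. This leads to the main result.

**Theorem 4.5 (Optimal Loss).** *For every sequence of markets satisfying Assumption 2.1,*
$$
\inf_{\text{admissible mechanisms}}\mathbb E[\mathtt{Loss}]=\kappa\,\Psi(\lambda)+o(1).
$$
*In particular:*

1. *If $c=o(m^{2/3})$, the optimal loss tends to zero.*
2. *If $c=\Theta(m^{2/3})$, it is bounded away from zero, and MinP is asymptotically optimal.*
3. *If $c/m^{2/3}\to\infty$, it equals $\kappa+o(1)$, and B-PoP is asymptotically optimal. C-PoP with the DP oracle loses $(1+o(1))\ln c$ times the optimum.*

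In the third case, Bayesian incentives and randomization give no asymptotic gain over a deterministic DSIC mechanism.

### 4.5 A Prior-Free Variant of B-PoP

The prior can be dropped by fixing the block size at $\hat k=\lfloor cq\rfloor$. The highest $r-\hat k$ non-colluders win at price $v^{\mathsf N}_{r-\hat k+1}$, and the coalition is offered the block at that price. Pricing at a VCG price of the non-colluders follows the V-PoP variant of Kudva et al.

**Proposition 4.6.** *This variant is DSIC and does not use $F$. If $c\ge m^{1/3}$, its expected loss is $\kappa/\nu+o(1)=q(1-q)/(2f_0)+o(1)$.*

## 5 Numerical Values

The following values come from the closed form for $\Psi$. They are not simulations.

| $z_\lambda$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $\lambda$ | 0.373 | 0.525 | 0.798 | 1.288 | 2.055 |
| $\theta_\lambda$ | $-2.373$ | $-1.525$ | $-0.798$ | $-0.288$ | $-0.055$ |
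| $\Psi(\lambda)$ | 0.139 | 0.264 | 0.500 | 0.793 | 0.962 |

The transition is nearly complete at $\lambda=2$, and its location does not depend on $F$. As an example, take uniform valuations with $r=c=m/2$. The efficient welfare is about $3m/8$. The optimal loss tends to $1/16$, the loss of the prior-free variant tends to $1/8$, and the loss of C-PoP is asymptotic to $(\ln m)/16$.

## 6 Conclusion

Against a known coalition, uniform pricing costs a bounded amount of welfare, which we have determined asymptotically for all coalition sizes allowed by Assumption 2.1. Above size $m^{2/3}$, the coalition's bids are too biased to help set its quantity, and one block offer is optimal.

Two questions remain open. For $c=O(m^{2/3})$, our matching mechanism is only Bayesian incentive-compatible for the coalition, and we do not know the optimal DSIC loss. Our upper bounds also assume correct labels, and we do not know how the constants change under misclassification.

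# Supplementary Materials

## A Additional Results

We take $m$ large and, unless stated otherwise, $c\ge m^{1/3}$. Note that $c=O(n)$. Implied constants may depend on $F$, on the bounds in Assumption 2.1, and on the implied constants in a statement's hypotheses.

### A.1 Concentration of Demand

Call $\mathsf S\in\{\mathsf N,\mathsf C\}$ *typical* if its valuations are positive and distinct, and every interval $I\subseteq[0,1]$ contains a number of them within $(\ln m)^2(1+\sqrt\alpha)$ of the mean $\alpha=|\mathsf S|\int_If$. Let $\mathcal G$ be the event that both groups are typical and all valuations are distinct.

We have $\mathbb P(\mathcal G)=1-m^{-\omega(1)}$. To see this, apply Bernstein's inequality, with a quarter of the allowed deviation, to the $O(m^2)$ intervals with endpoints of the form $F^{-1}(j/m)$. Any other interval lies between two such intervals whose means differ by at most $2$.

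All random variables below are bounded by a polynomial in $m$. We therefore make pointwise estimates on $\mathcal G$ and ignore its complement in expectations. This remains valid conditionally on a typical $\mathsf N$.

Put
$$Z=\frac{D_{\mathsf C}(p_0)-cq}{\sigma}.$$
This variable has mean $0$, variance $1$ and bounded moments of each order, and it converges in law to $\xi$. On $\mathcal G$ it is $\tilde O(1)$.

**Lemma A.1.** *On $\mathcal G$, let $\mathsf S\in\{\mathsf N,\mathsf C,\mathsf M\}$, let $t,t'\in[0,1]$, and put $j=D_{\mathsf S}(t)-D_{\mathsf S}(t')$.*

*(a) We have $|j|\le O(|\mathsf S||t'-t|)+\tilde O(1)$ and $|\mathsf S||t'-t|\le O(|j|)+\tilde O(1)$.*

*(b) If $|t-p_0|=\tilde O(|\mathsf S|^{-1/2})$, then $|\mathsf S|f_0(t'-t)=j+\tilde O(1+|j|^{1/2}+j^2/|\mathsf S|)$.*

*Proof.* Let $\alpha=|\mathsf S||F(t')-F(t)|$. Typicality gives $|j|=\alpha+\tilde O(1+\sqrt\alpha)$, so $|j|\le2\alpha+\tilde O(1)$ and $\alpha\le2|j|+\tilde O(1)$. Since $f$ is bounded above and away from zero, (a) follows. Since $f$ is Lipschitz,
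$$F(t')-F(t)=f_0(t'-t)+O\bigl(|t'-t|(|t-p_0|+|t'-t|)\bigr).$$
Multiply by $|\mathsf S|$ and use (a) and $|j|\le|\mathsf S|$ to get (b). ∎

Let $h^*=D_{\mathsf N}(s)=r-k^*$. Since $D_{\mathsf M}(s)=r$ and $D_{\mathsf M}(p_0)=r+\tilde O(\sqrt m)$, part (a) gives
$$
s=p_0+\tilde O(m^{-1/2}),\qquad k^*=cq+\sigma Z+\tilde O(1+c/\sqrt m),\qquad |h^*-nq|=|k^*-cq|=\tilde O(\sqrt c).\tag{1}
$$

**Lemma A.2.** *Suppose $z=\tilde O(1)$ and $D_{\mathsf N}(t)+c\bar F(t)=r+z\sigma+\tilde O(1)$. If $\mathsf N$ is typical, then $t=p_0+\tilde O(m^{-1/2})$. On $\mathcal G$,*
$$
mf_0(s-t)=\sigma(Z+z)+\tilde O(c^{1/4}),\qquad k^*-\bigl(r-D_{\mathsf N}(t)\bigr)=\nu\sigma(Z+z)+\tilde O(c^{1/4}).
$$

*Proof.* Typicality of $\mathsf N$ gives $m\bar F(t)=r+\tilde O(\sqrt m)$, which proves the first claim. The mean number of colluders between $t$ and $p_0$ is then $\tilde O(\sqrt c)$, so $D_{\mathsf C}(t)=c\bar F(t)+\sigma Z+\tilde O(c^{1/4})$. Hence
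$$D_{\mathsf M}(t)-D_{\mathsf M}(s)=\sigma(Z+z)+\tilde O(c^{1/4}).$$
Lemma A.1(b) for $\mathsf M$ gives the first estimate. The left side of the second is $D_{\mathsf N}(t)-D_{\mathsf N}(s)$, which is no larger in absolute value than $D_{\mathsf M}(t)-D_{\mathsf M}(s)$. Now apply Lemma A.1(b) for $\mathsf N$. ∎

### A.2 Decomposition of the Loss

For any outcome, let $x_i$ indicate that bidder $i$ ends up holding an item, and let $x_i^*=\mathbf 1(v_i>s)$. Define
$$
d=k-k^*,\qquad e=\frac{d}{\nu\sigma},\qquad u=r-h-k,\qquad g=h^*-h=d+u,
$$
$$
\ell_{\mathsf S}=\sum_{i\in\mathsf S}(v_i-s)(x_i^*-x_i)=\sum_{i\in\mathsf S}|v_i-s|\,|x_i^*-x_i|.
$$
Here $u$ is the number of unsold items. The loss is a sum of three non-negative terms:
$$\mathtt{Loss}=\ell_{\mathsf N}+\ell_{\mathsf C}+su.$$

**Lemma A.3.** *On $\mathcal G$, every outcome satisfies the following.*

*(a) We have $u=O(\mathtt{Loss})$, $d^2\le O(c\,\ell_{\mathsf C})+\tilde O(1)$ and $g^2\le O(n\,\ell_{\mathsf N})+\tilde O(1)$.*

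*(b) For every real $b=\tilde O(1)$,*
$$\ell_{\mathsf C}\ge\nu\kappa(2be-b^2)-\tilde O(c^{-1/4}),\qquad\mathtt{Loss}\ge\kappa(2be-b^2)-\tilde O(c^{-1/4}).$$

*(c) If $u=0$, the winning non-colluders are the $h$ highest, and $e=\tilde O(1)$, then $\mathtt{Loss}=\kappa e^2+\tilde O(c^{-1/4})$.*

*Proof.* (a) The first bound holds because $s\ge p_0/2$. At least $|d|$ colluders have $x_i\ne x_i^*$. For a small constant $\eta>0$, Lemma A.1(a) shows that at most $|d|/4+\tilde O(1)$ colluders lie within $\eta|d|/c$ of $s$. So either $|d|=\tilde O(1)$ or $\ell_{\mathsf C}\ge\eta d^2/(2c)$. The argument for $g$ is the same.

(b) Put $j_{\mathsf C}=-d$ and $j_{\mathsf N}=g$. For $\mathsf S\in\{\mathsf N,\mathsf C\}$ and $\delta=\tilde O(\sqrt c/|\mathsf S|)$,
$$
\begin{aligned}
\ell_{\mathsf S}-\delta j_{\mathsf S}&=\sum_{i\in\mathsf S}(v_i-s-\delta)(x_i^*-x_i)\\
&\ge-\int_s^{s+\delta}\bigl(D_{\mathsf S}(s)-D_{\mathsf S}(y)\bigr)\,dy
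=-\tfrac12|\mathsf S|f_0\delta^2+\tilde O(c^{-1/4}).
\end{aligned}\tag{2}
$$
The inequality holds because the sum is minimized by $x_i=\mathbf 1(v_i>s+\delta)$, and the last step is Lemma A.1.

For $\mathsf C$, take $\delta=-b\nu\sigma/(cf_0)$. This gives the first claim. For $\mathsf N$, take $\delta=b\nu\sigma/(nf_0)$. Since $g=d+u$ and $(s+\delta)u\ge0$, we get
$$\ell_{\mathsf N}+su\ge(1-\nu)\kappa(2be-b^2)-\tilde O(c^{-1/4}).$$
Adding the two bounds gives the second claim.

(c) Each group is served down to some cutoff $s+\delta$, so (2) is an equality for that $\delta$. By Lemma A.1(b), $|\mathsf S|f_0\delta=j_{\mathsf S}+\tilde O(c^{1/4})$. As $|j_{\mathsf S}|=|d|$, we get $\ell_{\mathsf S}=d^2/(2|\mathsf S|f_0)+\tilde O(c^{-1/4})$. Sum over the two groups. ∎

### A.3 The Gaussian Delegation Problem

The function $z+\phi(z)/\Phi(z)$ has derivative $\operatorname{Var}(\xi\mid\xi\le z)>0$. By the standard expansion of Mills' ratio, it is asymptotic to $1/|z|$ as $z\to-\infty$. It equals $z+o(1)$ as $z\to\infty$. Hence $z_\lambda$ is well defined and continuous in $\lambda$, the function $\Psi$ has the stated limits, and $\theta_\lambda\sim-1/\lambda$ as $\lambda\to0$.

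Define
$$b_\lambda(z)=\max\{-\lambda,\ \theta_\lambda-z\}.$$
Conditionally on $\xi\le z_\lambda$, the variable $\xi$ has mean $\theta_\lambda$ and variance $1-\lambda\phi(z_\lambda)/\Phi(z_\lambda)$. It follows that $\Psi(\lambda)=\mathbb E[b_\lambda(\xi)^2]$.

**Lemma A.4.** *Fix $0<\lambda<\infty$ and write $b=b_\lambda$. There is a bounded Lipschitz function $\gamma$, smooth except at $z_\lambda$, such that $a(z)=z\gamma(z)-\gamma'(z)$ satisfies*
$$
1+a\ge0,\qquad(1+a)b+\lambda a+\gamma=0,\qquad
\mathbb E\bigl[\lambda\xi a(\xi)-\tfrac12(1+a(\xi))b(\xi)^2\bigr]=\tfrac12\Psi(\lambda).
$$

*Proof.* Let $H=\theta_\lambda\Phi+\phi$. It vanishes at $-\infty$ and at $z_\lambda$, and $H'(z)=(\theta_\lambda-z)\phi(z)$. So $0\le H\le\phi$ on $(-\infty,z_\lambda]$. Set
$$
\gamma(z)=\frac{H(z)}{(z_\lambda-z)\phi(z)}\quad(z<z_\lambda),\qquad\gamma(z)=\lambda\quad(z\ge z_\lambda).
$$
The first expression extends smoothly to $z_\lambda$ with value $\lambda$. Differentiating $(z_\lambda-z)\gamma\phi=H$ and using $(\gamma\phi)'=-a\phi$ gives
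$$(1+a)(z_\lambda-z)=\lambda-\gamma\qquad(z<z_\lambda).\tag{3}$$
On $z\le z_\lambda-1$, both $\gamma$ and $z\gamma$ are bounded, and so is $a$ by (3). Hence $\gamma$ is bounded and Lipschitz. The second claim is (3) for $z<z_\lambda$, and it is immediate for $z>z_\lambda$.

For the first claim, consider $J=(z_\lambda-z)(\lambda-\gamma)\phi$ on $(-\infty,z_\lambda]$. It vanishes at both ends, and
$$J'(z)=-(z_\lambda-z)(1+\lambda z)\phi(z).$$
So $J'$ must change sign, which gives $1+\lambda z_\lambda>0$. Thus $J$ rises and then falls, so $J\ge0$, and (3) gives $1+a\ge0$ for $z<z_\lambda$. For $z>z_\lambda$ we have $1+a=1+\lambda z>0$.

For the third claim, note that $b^2/2+\lambda(b+z)$ has derivative $-b$. Gaussian integration by parts gives $\mathbb E[(b^2/2+\lambda(b+\xi))a]=-\mathbb E[b\gamma]$. By the second claim, this rearranges to $\mathbb E[\lambda\xi a]=\mathbb E[(1+a)b^2-ab^2/2]$. Subtracting $\mathbb E[(1+a)b^2/2]$ leaves $\mathbb E[b^2]/2$. ∎

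## B Missing Proofs

### B.1 Proof of Theorem 3.1

**Lower bound.** Fix $\epsilon\in(0,1)$ and put $z=\sqrt{(1-\epsilon)\ln c}$. Condition on a typical $\mathsf N$ and on the oracle's price $p$. The colluders' valuations are independent of both. Let $t$ be the least price with $D_{\mathsf N}(t)+c\bar F(t)\le r+z\sigma$. The left side has jumps of size one, so Lemma A.2 applies to $t$. In particular, $D_{\mathsf N}(t)<r$.

If $p\le t$, then $k\le r-D_{\mathsf N}(t)$, so $e\le-(Z+z)+\tilde O(c^{-1/4})$. Lemma A.3(b) with $b=-z$ gives $\mathtt{Loss}\ge\kappa(z^2+2zZ)-o(1)$. The conditional expected loss is thus at least $(1-\epsilon)\kappa\ln c-o(1)$.

If $p>t$, then
$$u\ge r-D_{\mathsf N}(t)-D_{\mathsf C}(t)\ge c\bar F(t)-z\sigma-D_{\mathsf C}(t).$$
Here $D_{\mathsf C}(t)$ is binomial with mean $c\bar F(t)$ and standard deviation $\sigma(1+\tilde O(m^{-1/2}))$. By the Berry-Esseen theorem, $u\ge\sigma$ with probability at least
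$$\Phi(-z-2)-O(c^{-1/2})=c^{-(1-\epsilon)/2-o(1)}.$$
By Lemma A.3(a), the conditional expected loss is at least $c^{\epsilon/2-o(1)}$, which exceeds $\kappa\ln c$. Since $\epsilon$ is arbitrary, the lower bound follows.

**Upper bound.** The DP oracle is an optimal stopping rule, so it suffices to exhibit one good rule. Put $z=\sqrt{\ln c}$. Stop at the first stage $j$ with
$$j+c\bar F(v^{\mathsf N}_{j+1})\le r+z\sigma,$$
or at $j=0$ if there is none, and post $t=v^{\mathsf N}_{j+1}$.

For typical $\mathsf N$, this inequality fails at $j=r$ and whenever $j\ge n$, and it holds at $j=0$. Its left side changes by $\tilde O(1)$ per stage. So Lemma A.2 applies to $t$, and $k'=c\bar F(t)-z\sigma+\tilde O(1)$ items remain for the coalition.

If the coalition took all $k'$ items, the expected loss would be $\kappa\mathbb E[(Z+z)^2]+o(1)=\kappa\ln c+O(1)$, by Lemmas A.2 and A.3(c). The actual loss is larger by at most $(k'-D_{\mathsf C}(t))^+$. Bernstein's inequality gives
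$$\mathbb P\bigl(D_{\mathsf C}(t)\le c\bar F(t)-y\sigma\bigr)=O\bigl(\exp(-y^2/2)\bigr)\qquad\text{for }0\le y\le(\ln m)^3,$$
and larger deviations do not occur on $\mathcal G$. Integrating over $y\ge z-\tilde O(1/\sigma)$ bounds the expected extra loss by $O(\sigma\exp(-z^2/2))=O(1)$. ∎

### B.2 Proof of Theorem 4.1

**B-PoP.** Fix $i\in\mathsf N$ and all other bids. Let $t_i$ be the least $t\in[0,1]$ with $1+D_{\mathsf N\setminus\{i\}}(t)+c\bar F(t)\le r$. At prices below $i$'s bid, this is the inequality that defines $\hat p$. If she bids above $t_i$, then $\hat p=t_i$ and she wins. Otherwise $\hat p$ is at least her bid and she loses. She thus faces a price that does not depend on her bid.

The coalition cannot affect $(\hat k,\hat p)$. Truthful bids select the better of the block and the empty allocation.

**MinP.** The quantity $k$ does not depend on the non-colluders' bids, so they face a VCG auction of $r-k$ items. The coalition's bids only select $k$. Step 2 maximizes its expected utility over a fixed set that contains $0$. ∎

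### B.3 Proof of Theorem 4.2

On $\mathcal G$ we have $r-1\le D_{\mathsf N}(\hat p)+c\bar F(\hat p)\le r$. Lemma A.2 with $z=0$ gives $\hat k=r-D_{\mathsf N}(\hat p)<c$ and
$$
s-\hat p=\frac{\sigma Z+\tilde O(c^{1/4})}{mf_0},\qquad k^*-\hat k=\nu\sigma Z+\tilde O(c^{1/4}).\tag{4}
$$
The coalition's utility from the block is therefore $\sum_{i\in\mathsf C}(v_i-s)^+-\tilde O(\sqrt c)$. This is positive, because $\Omega(c)$ colluders have valuations above $(1+p_0)/2$.

So the block is sold, $u=0$, and $e=-Z+\tilde O(c^{-1/4})$. Lemma A.3(c) and $\mathbb E[Z^2]=1$ give the expected loss. By (4), the revenue $r\hat p$ differs from $rs$ by $\tilde O(\sqrt c)$, and only $\tilde O(\sqrt c)$ non-colluders have $x_i\ne x_i^*$. ∎

### B.4 Proof of Theorem 4.3

Here $c=O(m^{2/3})$. The variable $F(v^{\mathsf N}_{r-k+1})$ has mean $1-q+(k-cq)/n+O(1/n)$ and variance $O(1/n)$. Since $F^{-1}$ has a Lipschitz derivative,
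$$\bar P_k=p_0+\frac{k-cq}{nf_0}+O\Bigl(\frac1n+\frac{(k-cq)^2}{n^2}\Bigr).$$
Put $\Pi(k)=\sum_{j\le k}(v^{\mathsf C}_j-p_0-\beta)$. The objective in Step 2 of Algorithm 2 is then
$$\Pi(k)+\beta cq+O\Bigl(\frac{c+(k-cq)^2}{n}\Bigr).\tag{5}$$

**Case $c\ge m^{1/3}$.** Over $k\ge k_{\min}$, the function $\Pi$ is maximized at $k_1=\max\{D_{\mathsf C}(p_0+\beta),k_{\min}\}$. Since $cf_0\beta=\lambda\sigma$, Lemma A.1 gives
$$k_1=cq+\sigma\max\{Z-\lambda,\theta_\lambda\}+\tilde O(c^{1/4}).$$
The objective at $k_1$ is $\Omega(c)$, so the chosen $k$ is positive and hence at least $k_{\min}$.

The difference $\Pi(k_1)-\Pi(k)$ is a sum of the distances from $p_0+\beta$ of $|k-k_1|$ different colluders' valuations. The argument of Lemma A.3(a), followed by (5) and the optimality of $k$, gives
$$
(k-k_1)^2\le O(c)\bigl(\Pi(k_1)-\Pi(k)\bigr)+\tilde O(1)\le O(c/n)\,(k-k_1)^2+\tilde O(1+c^2/n).
$$
As $c/n\to0$, we get $|k-k_1|=\tilde O(1+c/\sqrt n)$. Together with (1) and $1-\nu=O(m^{-1/3})$, this yields $e=b_\lambda(Z)+\tilde O(m^{-1/12})$.

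Lemma A.3(c) now gives $\mathbb E[\mathtt{Loss}]=\kappa\mathbb E[b_\lambda(Z)^2]+o(1)$. The functions $b_\lambda$ are 1-Lipschitz with $|b_\lambda(z)|\le\lambda+|z|$, and $Z$ can be coupled to converge to $\xi$ in $L^2$. So $\mathbb E[b_\lambda(Z)^2]=\Psi(\lambda)+o(1)$.

**Case $c<m^{1/3}$.** Now $\Psi(\lambda)\to0$. For $c\ge1$ we have $|\theta_\lambda|\sigma\asymp n/c$, so $k_{\min}=0$. Since $\bar P_k=p_0+O(c/n)$, comparing the chosen quantity with $k^*$ gives
$$\sum_{i\in\mathsf C}(v_i-p_0)(x_i^*-x_i)\le O(c^2/n).$$
Every non-colluder with $x_i\ne x_i^*$ has rank in $(r-c,r]$ within $\mathsf N$. For typical $\mathsf N$, her valuation is $p_0+\tilde O(m^{-1/2})$. All items are sold, so
$$\mathtt{Loss}=\sum_{i\in\mathsf M}(v_i-p_0)(x_i^*-x_i)=\tilde O(c^2/n+c/\sqrt m)=o(1).\qquad∎$$

### B.5 Proof of Proposition 4.4

Lemma A.3(a) and $g=d+u$ give
$$
\mathbb E[u]=O(1),\qquad\mathbb E[d^2]=O(c),\qquad\mathbb E|g|=O(\sqrt c),\qquad\mathbb E[g^2]=O(n).\tag{6}
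$$

**The highest feasible price.** Let $\bar p=v^{\mathsf N}_h$, or $\bar p=1$ if $h=0$. Admissibility implies $p\le\bar p$. Since $D_{\mathsf N}(s)-D_{\mathsf N}(\bar p)\in\{g,g+1\}$, Lemma A.1 gives
$$
nf_0(\bar p-s)=g+\tilde O(1+|g|^{1/2}+g^2/n),\qquad n|\bar p-s|=\tilde O(1+|g|).
$$
By (6), the error in the first estimate has expectation $\tilde O(c^{1/4})$. By (1), $|h-nq|\le|g|+\tilde O(\sqrt c)$ and $|k-cq|\le|d|+\tilde O(\sqrt c)$. Using the second estimate, (6) and $|d|u\le cu$, we obtain
$$\mathbb E|(h-nq)(\bar p-s)|=\tilde O(1),\qquad\mathbb E|(k-cq)(\bar p-s)|=\tilde O(c/n).$$
Combining these bounds, and using $\mathbb E|g-d|=O(1)$,
$$
\mathbb E\Bigl|h(\bar p-s)-\frac{q}{f_0}g\Bigr|=\tilde O(c^{1/4}),\qquad
\mathbb E\bigl|k(\bar p-s)-\beta d\bigr|=\tilde O(c^{5/4}/n).\tag{7}
$$

**The actual price.** Let $\mu=\bar F/f$, which is Lipschitz. A non-colluder with valuation $0$ has utility $0$. Myerson's identity for Bayesian incentive-compatible mechanisms therefore states that
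$$\mathbb E[(v_i-p)x_i]=\mathbb E[\mu(v_i)x_i]\qquad(i\in\mathsf N).$$
The same identity holds for the VCG allocation $x_i^*$ and price $s$. Subtracting the two and summing over $\mathsf N$ gives
$$
\mathbb E[\ell_{\mathsf N}+h(p-s)]=\mathbb E\sum_{i\in\mathsf N}\mu(v_i)(x_i^*-x_i)=\mathbb E[\mu(s)g]+O(\mathbb E[\ell_{\mathsf N}]).
$$
Since $\mu(s)=q/f_0+\tilde O(m^{-1/2})$, we get $\mathbb E[h(p-s)]=(q/f_0)\mathbb E[g]+\tilde O(1)$. By (7), $\mathbb E[h(\bar p-p)]=\tilde O(c^{1/4})$.

By (1), (6) and Markov's inequality, $\mathbb P(h<nq/2)=O(1/n)$. As $0\le\bar p-p\le1$,
$$
\mathbb E|k(\bar p-p)|\le\frac{2c}{nq}\,\mathbb E[h(\bar p-p)]+c\,\mathbb P(h<nq/2)=\tilde O(c^{5/4}/n).
$$
Combining this with (7) proves the proposition. ∎

### B.6 Proof of Theorem 4.5

We first reduce the coalition's $c$-dimensional incentive constraints to an identity in the single variable $Z$.

**Lemma B.1.** *Let $c\ge m^{1/3}$, and consider an admissible mechanism with $\mathbb E[\mathtt{Loss}]=O(1)$. Fix a bounded Lipschitz function $\gamma$. Put $a(z)=z\gamma(z)-\gamma'(z)$ and $\bar a=\sigma\int_{Z-1/\sigma}^Za(y)\,dy$. Then*
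$$
\mathbb E\Bigl[\Bigl(\frac{\ell_{\mathsf C}}{2\kappa}+\lambda(e+Z)\Bigr)\bar a+e\,\gamma(Z)\Bigr]=\tilde O\bigl((1+\lambda)c^{-1/4}\bigr).\tag{8}
$$

*Proof.* Let $w=(v_i)_{i\in\mathsf C}$, and let $U(w)$ be the coalition's expected utility given $w$. A coalition with valuations $w'$ can bid $w$ and pass the items to the members who would receive them under $w$. Hence
$$U(w')\ge U(w)+\sum_{i\in\mathsf C}(w_i'-w_i)\,\mathbb E[x_i\mid w].$$
So $U$ is Lipschitz, and $\partial_iU=\mathbb E[x_i\mid w]$ almost everywhere on each line in direction $i$. Define
$$\Delta(w)=\mathbb E\Bigl[\sum_{j\le r}v^{\mathsf M}_j-\sum_{j\le r}v^{\mathsf N}_j\Bigm|w\Bigr]-U(w).$$
Then $\partial_i\Delta=\mathbb E[x_i^*-x_i\mid w]$ in the same sense. We compute a weighted average of $\Delta$ in two ways.

*From payments.* Let
$$\rho(t)=\sum_{j\le r}(t-v^{\mathsf N}_j)^+=\int_0^t(r-D_{\mathsf N}(y))^+\,dy.$$
We have $\sum_{j\le r}v^{\mathsf M}_j-\sum_{j\le r}v^{\mathsf N}_j=\sum_{i\in\mathsf C}(v_i-s)x_i^*+\rho(s)$. Therefore
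$$\Delta(w)=\mathbb E[\ell_{\mathsf C}+\rho(s)+k(p-s)\mid w].$$
Let $\hat p$ be the B-PoP price, so that $\rho(\hat p)$ is independent of $w$. Between $\hat p$ and $s$, the integrand defining $\rho$ is $cq+\tilde O(\sqrt c)$. By (4),
$$\rho(s)-\rho(\hat p)=\beta\nu\sigma Z+\tilde O(c^{5/4}/n).$$
Now $\beta\nu\sigma=2\kappa\lambda$ and $c^{5/4}/n=O(\lambda c^{-1/4})$. Proposition 4.4 thus gives
$$
\Delta(w)=\mathbb E[\rho(\hat p)]+\mathbb E[\ell_{\mathsf C}+2\kappa\lambda(e+Z)\mid w]+\varepsilon(w),\qquad\mathbb E|\varepsilon|=\tilde O(\lambda c^{-1/4}).\tag{9}
$$

*From incentives.* For $i\in\mathsf C$, let $I_i=\mathbf 1(v_i>p_0)$ and $Z_i=Z-I_i/\sigma$. Note that $Z_i$ does not depend on $v_i$. Let
$$\tau(t)=\frac{\min\{qF(t),\,(1-q)\bar F(t)\}}{f(t)}.$$
This function is Lipschitz, and $\nu\tau(p_0)=2\kappa$. The product $\tau f$ vanishes at $0$ and $1$, and its derivative is $-(\mathbf 1(t>p_0)-q)f(t)$. Integration by parts in $v_i$ gives
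$$\mathbb E[\Delta\,(I_i-q)\gamma(Z_i)]=\mathbb E[\tau(v_i)(x_i^*-x_i)\gamma(Z_i)].$$
Both $x$ and $x^*$ serve the highest colluders, so $\sum_{i\in\mathsf C}|x_i^*-x_i|=|d|$. With (1), this gives
$$\sum_{i\in\mathsf C}\tau(v_i)(x_i^*-x_i)\gamma(Z_i)=-\tau(p_0)\gamma(Z)\,d+O(\ell_{\mathsf C})+\tilde O(|d|/\sigma).$$
Put $A=\sigma^{-1}\sum_{i\in\mathsf C}(I_i-q)\gamma(Z_i)$. Summing over $i$ and using (6),
$$\mathbb E[\Delta A]=-2\kappa\,\mathbb E[e\,\gamma(Z)]+\tilde O(1/\sigma).\tag{10}$$

*Comparison.* By independence, $\mathbb E[A]=0$. Grouping the terms of $A$ by the value of $I_i$ gives
$$
A=Z\gamma(Z)-\bigl(\sigma+(1-q)Z\bigr)\bigl(\gamma(Z)-\gamma(Z-1/\sigma)\bigr)=\bar a+O\bigl((1+|Z|)/\sigma\bigr).
$$
In particular, $A=\tilde O(1)$ on $\mathcal G$. Multiply (9) by $A$ and take expectations. The constant term disappears, and comparison with (10) gives (8). ∎

We now prove the theorem. By passing to subsequences, we may assume $\lambda\to\lambda_\infty\in[0,\infty]$. The upper bound follows from Theorem 4.1 together with Theorem 4.2 if $\lambda_\infty=\infty$, or Theorem 4.3 otherwise.

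The lower bound is trivial if $\lambda_\infty=0$. Otherwise $c=\Omega(m^{2/3})$. It suffices to consider admissible mechanisms with $\mathbb E[\mathtt{Loss}]\le\kappa+1$. For these, Lemma B.1 applies, and $\mathbb E[e^2]=O(1)$ by (6).

Each function $a$ used below has at most linear growth and finitely many discontinuities. Hence expectations of polynomials in $Z$, $\bar a$ and $b_{\lambda_\infty}(Z)$ converge to their Gaussian counterparts.

**Case $\lambda_\infty=\infty$.** Fix $T>0$ and take $\gamma(z)=\min\{1,(T+1-|z|)^+\}$. Then $a$ is bounded, $a(z)=z$ for $|z|<T$, and $|a(z)|\le|z|+1$. Dividing (8) by $\lambda$ gives $\mathbb E[(e+Z)\bar a]=o(1)$. Lemma A.3(b) with $b=-\bar a$ now yields
$$
\mathbb E[\mathtt{Loss}]\ge\kappa\,\mathbb E[2Z\bar a-\bar a^2]-o(1)=\kappa\bigl(1-\mathbb E[(\xi-a(\xi))^2]\bigr)-o(1).
$$
Letting $T\to\infty$ gives $\mathbb E[\mathtt{Loss}]\ge\kappa-o(1)$.

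**Case $0<\lambda_\infty<\infty$.** Take $\gamma$, $a$ and $b$ from Lemma A.4 with parameter $\lambda_\infty$, and put $L=\ell_{\mathsf C}/(2\nu\kappa)$. In (8), we may replace $\ell_{\mathsf C}/(2\kappa)$ by $L$, because $1-\nu=O(m^{-1/3})$. We may also replace $\lambda$ by $\lambda_\infty$, because $\mathbb E|(e+Z)\bar a|=O(1)$ by the Cauchy-Schwarz inequality. Adding $\mathbb E[L]$ to both sides gives
$$
\mathbb E[L]=\mathbb E\bigl[(1+\bar a)L+e\bigl(\lambda_\infty\bar a+\gamma(Z)\bigr)+\lambda_\infty Z\bar a\bigr]+o(1).
$$
Lemma A.4 gives $1+\bar a\ge0$, and Lemma A.3(b) gives $L\ge b(Z)e-\tfrac12b(Z)^2-\tilde O(c^{-1/4})$. Hence
$$
\mathbb E[L]\ge\mathbb E\Bigl[e\bigl((1+\bar a)b(Z)+\lambda_\infty\bar a+\gamma(Z)\bigr)\Bigr]+\mathbb E\Bigl[\lambda_\infty Z\bar a-\tfrac12(1+\bar a)b(Z)^2\Bigr]-o(1).
$$
Average the identity $(1+a)b+\lambda_\infty a+\gamma=0$ over $[Z-1/\sigma,Z]$. Since $b$ and $\gamma$ are Lipschitz, the coefficient of $e$ is $\tilde O(1/\sigma)$, so the first expectation is $o(1)$. The second tends to $\Psi(\lambda_\infty)/2$ by Lemma A.4. Therefore
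$$\mathbb E[\mathtt{Loss}]\ge2\nu\kappa\,\mathbb E[L]\ge\kappa\Psi(\lambda_\infty)-o(1).$$

Continuity of $\Psi$ gives the formula in the theorem. The three numbered statements follow from $\lambda\asymp c^{3/2}/m$, the positivity of $\Psi$ on $(0,\infty]$, and Theorems 3.1, 4.2 and 4.3. ∎

### B.7 Proof of Proposition 4.6

The non-colluders face a VCG auction with a fixed supply, and the coalition faces an offer that it cannot affect. So the variant is DSIC.

On $\mathcal G$, (1) gives $|\hat k-k^*|=\tilde O(\sqrt c)$. By Lemma A.1(a), the price is $s+\tilde O(\sqrt c/n)$. As in Section B.3, the coalition accepts the block and Lemma A.3(c) applies.

The quantity $k^*$ is hypergeometric with mean $cq$ and variance $\sigma^2n/(m-1)$. Hence $\mathbb E[e^2]=1/\nu+o(1)$, and the expected loss is $\kappa/\nu+o(1)$. ∎
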